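# Dynamic Pricing with Censored Demands and Bounded Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a seller whose demand is linear with unknown noise and whose sales are capped by an adversarial, perishable inventory. Xu, Wang, Chen and Wang obtain $\tilde O(\sqrt T)$ regret using a table of $T^{1/4}$ entries. We determine how far this memory can be reduced. With $S$ bits, and inventories that have total variation $V$ and rise at most $U\ge V$ times, the minimax regret is $\tilde\Theta(\sqrt T+\min\{V,U/S,T/S^2\})$. If lost sales are observed, it is $\tilde\Theta(\sqrt T+\min\{V/S,T/S^2\})$. Censoring therefore has a polynomial cost. On one sequence, $T^{1/6}$ bits force regret $\Omega(T^{2/3})$, although they give $\tilde O(\sqrt T)$ on the same sequence played backwards. We also characterize the regret of individual inventory sequences by a caching cost.

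## 1 Introduction

A seller who does not know the demand curve has to learn it from sales [3,4,5], and a stockout hides the demand that exceeded the inventory. Xu et al. [1] study this problem when an adversary chooses the inventories. Their algorithm, C20CB, has regret $\tilde O(\sqrt T)$, the same order as without censoring. It runs on a stream and stores $O(T^{1/4})$ numbers.

These numbers describe the noise distribution. A seller with less memory must forget parts of the distribution and learn them again. Censoring determines which parts can be relearned in time, because at the optimal price a larger inventory reveals more of the distribution.

**Example 1 (Rising Supply).** Deliveries grow through each season and then drop back. Each new inventory level calls for a part of the noise distribution that has been hidden all season. The seller must remember it from an earlier season or pay to learn it.

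**Example 2 (Falling Supply).** The same deliveries arrive in reverse order. What will be needed tomorrow is visible today, so the seller can learn it for free shortly before use.

The two examples have the same inventory levels and the same variation. We prove that their optimal regrets can differ polynomially.

### 1.1 Problem Overview

We keep the model of [1] and limit what is carried between rounds.

> **Pricing with $S$ bits.** In round $t=1,\dots,T$:
> 1. The seller sees the inventory $\gamma_t$ and an $S$-bit state, and posts a price $p_t$.
> 2. Demand $d_t=a-bp_t+N_t$ arrives.
> 3. The seller observes $D_t=\min\{\gamma_t,d_t\}$ and earns $p_tD_t$. Leftover stock is discarded.
> 4. The seller rewrites the state.

To isolate the effect of censoring, we also consider *full feedback*, where the revenue is unchanged but the seller observes $d_t$.

### 1.2 Summary of Contributions

Theorem 1 proves the two minimax rates in the abstract. For $V=T^\nu$ and $U=T$, they determine the memory needed for $\tilde O(\sqrt T)$ regret, up to logarithmic factors:

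| | $\nu\le 1/2$ | $1/2<\nu<3/4$ | $\nu\ge3/4$ |
|---|---|---|---|
| Censored sales | $1$ | $T^{1/4}$ | $T^{1/4}$ |
| Full feedback | $1$ | $T^{\nu-1/2}$ | $T^{1/4}$ |

Thus the space of C20CB can be made polylogarithmic when $\nu\le1/2$, and its exponent cannot be improved for any $\nu>1/2$. The jump is caused by censoring.

Theorem 2 treats a single sequence, known to the seller in advance. For every sequence in a range where inventory binds, the optimal regret equals an explicit *relearning cost*, up to an additive $\sqrt T$ and logarithmic factors in regret and memory.

**Novelty.** To our knowledge these are the first memory lower bounds for this model, and the first polynomial separation in it between censored and uncensored feedback. The hard instances satisfy all assumptions of [1].

### 1.3 Paper Structure

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 gives the algorithm. Section 5 derives both theorems from seven lemmas, which are proved in the Appendix. Sections 6 and 7 discuss limitations and conclude.

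## 2 Related Works

**Pricing with censored demand.** Censoring has been studied for the newsvendor [6] and for joint pricing and stocking [7], where the seller controls the inventory. The closest work is [1], from which we take the model, uniform exploration for the slope, and the use of confidence bounds on the revenue derivative. Zhang, Wang and Luo [2] prove a $\tilde\Theta(T^{2/3})$ rate for nonparametric demand. They share each observation among all lower thresholds, as we do. They also observe that in the model of [1], censoring can be bypassed by sampling at high prices. Our results show that it cannot be bypassed with small memory.

**Learning with limited memory.** Information-theoretic memory bounds are known for estimation [8,9] and for expert advice [10,11]. Our term $T/S^2$ is a description-length bound in the spirit of [9]. Stochastic Lipschitz bandits need only $O(\log T)$ bits [12]. Recent tradeoffs between memory and batches [13,14] bound the information that crosses a time boundary, which is also a step in our proof. We must in addition account for information that arrives for free but too late.

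**One-sided feedback and caching.** The order of contexts matters in first-price auctions [15], and multiscale estimates are used with one-sided feedback in [16]. From the analysis of memory systems we borrow paging phases [17], the division of time into windows [18], and the assignment of dependencies to a binary tree over time [19].

## 3 Problem Setup

**Assumption 1 (Linear Demand).** Demand is $d_t=X_t-bp_t$, where $X_t=a+N_t$ and $p_t\in[0,p_{\max}]$. The $N_t$ are i.i.d. with mean zero. The values $a,b$ and the noise law are unknown.

### 3.1 Definitions

**Definition 1 (Regret).** Let $r_\gamma(p)=p\,\mathbb E\min\{\gamma,X-bp\}$. The *loss* of round $t$ is $\max_p r_{\gamma_t}(p)-r_{\gamma_t}(p_t)$. The *regret* is the sum of the losses.

Let $F$ be the CDF of $X$ and $G(u)=\int_{-\infty}^uF$. Then $r_\gamma(p)=p(\gamma-G(\gamma+bp))$ and $r'_\gamma(p)=\psi_\gamma(\gamma+bp)$, where
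$$\psi_\gamma(u)=\gamma-G(u)-(u-\gamma)F(u)=\gamma-\mathbb E\big[(2u-\gamma-X)\mathbf 1\{X<u\}\big].\tag{1}$$

**Definition 2 ($S$-Bit Policy).** The price is a measurable function of $t$, $\gamma_t$, a state in $\{0,1\}^S$, and an independent random tape. The next state is a measurable function of these and the round's observation.

For a set $\mathcal G$ of inventory sequences, $\mathcal R_S(\mathcal G)$ is the minimax expected regret of $S$-bit policies. The maximum is over sequences in $\mathcal G$ and demand models that jointly satisfy our assumptions. If $\mathcal G=\{\boldsymbol\gamma\}$, the policy may be tailored to $\boldsymbol\gamma$. We write $\mathcal R_S^{\rm full}$ for full feedback.

**Definition 3 (Inventory Class).** The class $\mathcal G(V,U)$ contains the sequences with $\sum_t|\gamma_{t+1}-\gamma_t|\le V$ and with $\gamma_{t+1}>\gamma_t$ for at most $U$ values of $t$. A bounded sequence has variation $O(U+1)$, so we take $1\le V\le U\le T$.

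Let $A$ be the least power of two with $A\ge\max\{1,2a_{\max}\}$, where $a_{\max}$ is a known bound on $a$. A *cell* of level $k$ is a half-open dyadic subinterval of $[0,A)$ of width $w_k=A2^{-k}$. Let $Q_k(t)$ be the level-$k$ cell containing $\gamma_t$. Round $s$ *covers* a cell $Q$ if $\gamma_s\ge\inf Q$. Under full feedback, every round covers every cell. A *window* is an interval of rounds.

**Definition 4 (Relearning Cost).** A round $t$ is *$(w_k,n)$-cold* in a window $B\ni t$ if fewer than $n$ earlier rounds of $B$ cover $Q_k(t)$. Group the $(w,n)$-cold rounds of $B$ by cell and discard the $W$ largest groups. Let $\mathrm{miss}_W(B;w,n)$ be the number of rounds left. Define
$$\Phi_W(\boldsymbol\gamma)=\sup_{w,\;n\ge1/w,\;\mathcal B}\ \frac wn\sum_{B\in\mathcal B}\mathrm{miss}_W(B;w,n),$$
where $w$ is a cell width, $n$ is an integer, and $\mathcal B$ is a family of disjoint windows.

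The factor $w/n$ is the variance of estimating the mass of an interval of width $w$ from $n$ samples. The discarded cells are those a seller could have remembered.

### 3.2 Assumptions

The remaining assumptions are also those of [1].

**Assumption 2 (Boundedness and Noise).** For known positive constants, $0<a\le a_{\max}$, $b\in[b_{\min},b_{\max}]$, $|N_t|\le c$, $\gamma_t\ge\gamma_{\min}$, and $F$ is $L_F$-Lipschitz.

**Assumption 3 (Inequalities of Parameters).** We have $2c<\gamma_t<a-c$, $\;a-bp_{\max}-c>0$, $\;p_{\max}\ge a/(2b)$, and
$$\gamma_{\min}>\gamma_0:=a_{\max}-b_{\min}p_{\max}+c.$$

Throughout, $T$ is sufficiently large and $\Lambda=\log T$. The letter $C$ denotes a quantity that depends only on the known constants and may change between occurrences. Our upper bounds hold for all values of these constants. Our lower bounds use the *reference constants*
$$a_{\max}=12.2,\quad [b_{\min},b_{\max}]=[1,1.1],\quad c=L_F=1,\quad p_{\max}=10,\quad\gamma_{\min}=4.$$

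## 4 Algorithm Design

Our algorithm, **CacheCB** (Cached Confidence Bound), shows that the lower bounds are attained.

### 4.1 Algorithm Design Overview

**STAGE 1: Exploration.** Post uniform prices for $\lceil\sqrt T\rceil$ rounds. Let $\bar e$ be the fraction of these rounds with $\gamma_0\le D_t<\gamma_{\min}$. Define $1/\hat b$ by projecting $p_{\max}\bar e/(\gamma_{\min}-\gamma_0)$ onto $[1/b_{\max},1/b_{\min}]$. This needs one counter.

**STAGE 2: Cached Decisions.** Let $H=\lceil\frac14\log_2T\rceil$. A *schedule* declares some cells of levels $1,\dots,H$ active in each round. For each active cell, the algorithm stores statistics on the part of the noise distribution that this cell needs.

### 4.2 Confidence Bounds from a Partial Table

We call a dyadic interval a *bin* when it is used for values of $X$. Put $\hat X_t=d_t+\hat bp_t$. A stored bin $I$ has three counters:

- $n_I$, the number of its updates;
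- $h_I$, the number of updates with $\hat X_t\in I$;
- $\Sigma_I$, the sum of those $\hat X_t\in I$, each rounded to a multiple of $1/T$.

A *tiling* $\mathcal P$ is a partition of some $[0,z)$ into stored bins with $n_I\ge1$. The empty tiling has $z=0$. Following (1), for a large constant $C_0$ we set
$$\hat\psi_g(\mathcal P)=g-\sum_{I\in\mathcal P}\frac{(2z-g)h_I-\Sigma_I}{n_I},\qquad \Delta(\mathcal P)=C_0\Lambda\sum_{I\in\mathcal P}\Big(\sqrt{\frac{|I|}{n_I}}+\frac1{n_I}+T^{-1/4}\Big).$$
Let $\kappa=\gamma_{\min}/(2A)$, $L_\psi=2+AL_F$ and $C_1=(L_\psi(2+4/\kappa)+2)/\kappa$. Using the counters at the start of round $t$, define
$$v_t(g)=\min_{\mathcal P}\Big\{z+\frac{|\hat\psi_g(\mathcal P)|+\Delta(\mathcal P)}\kappa\Big\}.$$
This is an upper confidence bound on the zero of $\psi_g$. For a cell $Q$, let $g_Q=\max\{\gamma_{\min},\inf Q\}$.

> **Algorithm 1: CacheCB, round $t$ of STAGE 2**
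> 1. Observe $\gamma_t$, determine the active cells, and compute $v_t$.
> 2. Post the projection of $(v_t(\gamma_t)-\gamma_t)/\hat b$ onto $[0,p_{\max}]$.
> 3. For each active cell $Q$, of level $k$, store all level-$k$ bins contained in $[v_t(g_Q)-C_1w_k,\,v_t(g_Q)]$. Bins already stored keep their counters, new bins start at zero, and all other bins are deleted.
> 4. Update every stored bin with $\sup I\le v_t(\gamma_t)$. Under full feedback, update every stored bin.

Step 4 needs only sales. Without a stockout, $\hat X_t$ is observed. A stockout implies $p_t<p_{\max}$, so $\hat X_t\ge\gamma_t+\hat bp_t\ge v_t(\gamma_t)$, and $\hat X_t$ lies in no updated bin. Each active cell accounts for $O(\Lambda)$ bits.

### 4.3 Two Schedules

**Sliding schedule.** At each level $k$, keep a centre cell and activate the cells within $W$ positions of it. In the first round, and whenever $Q_k(t)$ is inactive, make $Q_k(t)$ the centre and begin a new *phase* of level $k$. This schedule is online and leads to $O(W\Lambda^2)$ bits.

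**Planned schedule.** Here $\boldsymbol\gamma$ is known. Take each pair $1\le k\le L\le H$ and each dyadic interval of STAGE 2 rounds, of length $2^j$ with $1\le j\le\lceil\log_2T\rceil$. Throughout that interval, activate the $W$ level-$k$ cells with the most $(w_k,3\cdot2^{2L-k})$-cold rounds in its second half. This leads to $O(W\Lambda^4)$ bits.

**Technical Highlights.** The algorithm does not know in advance which bins a cell needs. It locates the fine bins using the coarse ones, so the levels have to be learned in order. Lemma 4 shows that this ordering costs only a logarithmic factor.

## 5 Regret Analysis

**Theorem 1 (Minimax Regret).** *Let $1\le V\le U\le T$ and $S\ge C\Lambda^2$. For the reference constants,*
$$\mathcal R_S(\mathcal G(V,U))=\tilde\Theta\Big(\sqrt T+\min\Big\{V,\ \frac US,\ \frac T{S^2}\Big\}\Big),$$
$$\mathcal R^{\rm full}_S(\mathcal G(V,U))=\tilde\Theta\Big(\sqrt T+\min\Big\{\frac VS,\ \frac T{S^2}\Big\}\Big).$$
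*The lower bounds hold for all $S\ge1$ and lose no logarithmic factor. The upper bounds hold for all model constants, without knowledge of $V$ or $U$.*

**Theorem 2 (Every Sequence).** *For the reference constants, every $\boldsymbol\gamma\in[4.5,5.5]^T$ and every $S\ge C\Lambda^4$,*
$$\frac{\Phi_{\lceil C\Lambda S\rceil}(\boldsymbol\gamma)}{C\Lambda^3}\ \le\ \mathcal R_S(\{\boldsymbol\gamma\})\ \le\ C\Lambda^8\Big(\sqrt T+\Phi_{\lfloor S/(C\Lambda^4)\rfloor}(\boldsymbol\gamma)\Big).$$
*The same holds under full feedback, with its notion of covering. The upper bound holds for all model constants and admissible sequences.*

The proofs have three components:

1. A round has small loss if its cells have been active long enough (Lemmas 1–3).
2. The other rounds can be charged to cold rounds (Lemma 4).
3. Every policy pays for the cold rounds it cannot remember, and for the unknown slope (Lemmas 5–7).

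All lemmas apply to both kinds of feedback.

**Lemma 1 (Revenue Function).** *For $\gamma\in[\gamma_{\min},a-c)$, the function $\psi_\gamma$ is nonincreasing and $L_\psi$-Lipschitz on $[0,A]$. It has a zero $u^*(\gamma)<A$, the optimal price is $(u^*(\gamma)-\gamma)/b$, and $|\psi_\gamma(u)|\ge\kappa|u-u^*(\gamma)|$ on $[0,A]$. The map $u^*$ is nondecreasing and $(2/\kappa)$-Lipschitz.*

**Lemma 2 (Confidence Bounds).** *With probability at least $1-2/T$, we have $|\hat b-b|\le C\Lambda T^{-1/4}$ and, for all STAGE 2 rounds $t$, all $g\in[\gamma_{\min},a-c)$ and all tilings $\mathcal P$ of an interval $[0,z)$,*
$$u^*(g)\le v_t(g)\le z+\frac{L_\psi|z-u^*(g)|+2\Delta(\mathcal P)}{\kappa}.\tag{2}$$

Fix an accuracy level $L\le H$ and put $m_k=2^{2L-k}$. For a STAGE 2 round $t$, set $s_{L+1}(t)=t$. For $k=L,\dots,1$, let $s_k(t)$ be the $m_k$-th last STAGE 2 round before $s_{k+1}(t)$ that covers $Q_k(t)$, or $-\infty$ if there is none.

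Round $t$ *fails at level $k$* unless $s_k(t)$ is finite and $Q_k(t)$ is active throughout $[s_k(t),t]$. It is *$L$-served* if it fails at no level $k\le L$.

**Lemma 3 (Served Rounds).** *On the event of Lemma 2, an $L$-served round has loss at most $C\Lambda^44^{-L}$.*

*Proof (sketch).* Each level locates the bins of the next, and these then receive enough samples. See Appendix A.3.

**Lemma 4 (Late Rounds).** *Fix $k\le L$, a level-$k$ cell $Q$, and a window $B$ in STAGE 2. Call $t\in B$ late if $s_k(t)<\min B$. The number of late rounds with inventory in $Q$ is at most $Hm_k$. It is also at most $H$ times the number of $(w_k,3m_k)$-cold rounds of $B$ with inventory in $Q$.*

The lower bound is easier to prove with a margin. Round $s$ *nearly covers* $Q$ if $\gamma_s\ge\inf Q-|Q|$; under full feedback it always does. Define *strictly cold* rounds, $\mathrm{miss}^-_W$ and $\Phi_W^-$ as in Definition 4, using near covering and only widths $w\le1/8$.

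**Lemma 5 (Relearning Is Necessary).** *For the reference constants, every $\boldsymbol\gamma\in[4.5,5.5]^T$ and every $S\ge1$, we have $\mathcal R_S(\{\boldsymbol\gamma\})\ge\Phi^-_{64S}(\boldsymbol\gamma)/C$. This holds even if $a$ and $b$ are known.*

*Proof (sketch).* We hide independent signs in the noise density. Among $4S$ signs, the state accounts for at most $S$ bits. A sign needed in a strictly cold round has rarely been visible in the current window, unless the seller paid to see it by overpricing. Revealing the signs from left to right removes the information that arrives too late. See Appendix A.5.

**Lemma 6 (Removing the Margin).** *There is an integer $\rho=O(\Lambda)$ with $\Phi_{2\rho W}\le8\rho^3\,\Phi^-_W$ for all $W$ and all sequences.*

**Lemma 7 (Unknown Slope).** *For the reference constants and $\gamma_t\equiv9$, every policy has worst-case expected regret $\Omega(\sqrt T)$, whatever its memory.*

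We now assemble the theorems. Let $Z_L$ be the number of STAGE 2 rounds that are not $L$-served. Every round is $0$-served. Applying Lemma 3 at the largest level at which each round is served gives
$$\mathbb E[\mathrm{Regret}]\le C\Lambda^4\Big(\sqrt T+\sum_{L=1}^H4^{-L}Z_L\Big).\tag{3}$$
This includes STAGE 1 and the failure event of Lemma 2.

**Proof of Theorem 2.** The lower bound follows from Lemmas 5 and 6.

For the upper bound, use the planned schedule and fix $k\le L$. Rounds with $s_k(t)=-\infty$ are late in the window consisting of all of STAGE 2. By Lemma 4 there are at most $2^kHm_k=H4^L$ of them.

For any other round that fails at level $k$, take the smallest dyadic time interval containing $[s_k(t),t]$. The round is late in the second half of this interval, and its cell is not among the $W$ cells chosen there. Second halves of equal length are disjoint. By Lemma 4, the number of these rounds is at most
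$$\lceil\log_2T\rceil\cdot H\cdot\frac{3m_k}{w_k}\,\Phi_W\le C\Lambda^24^L\Phi_W.$$
Summing over $k$ gives $4^{-L}Z_L\le C\Lambda^3(1+\Phi_W)$. Now apply (3) with $W=\lfloor S/(C\Lambda^4)\rfloor$. ∎

**Proof of Theorem 1.** *Upper bounds.* Use the sliding schedule with $W=\lfloor S/(C\Lambda^2)\rfloor$. A round that fails at level $k$ is late in its phase.

Call a set of rounds within one phase a *chain* if each of them covers the level-$k$ cells of all the later ones. A chain has at most $3m_k$ rounds that are $(w_k,3m_k)$-cold in the phase. If the phases of level $k$ can be partitioned into $\chi_k$ chains in total, Lemma 4 gives
$$4^{-L}Z_L\le3H\sum_{k\le L}2^{-k}\chi_k.\tag{4}$$

The rounds of a phase that share a cell form a chain. If $2^k\le W$, there is only one phase, so $2^{-k}\chi_k\le1$.

Suppose $2^k>W$. The inventory moves by at least $Ww_k$ between the starts of consecutive phases, so there are at most $1+2^kV/W$ phases. This gives three bounds.

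- A phase uses at most $3W$ cells, so $2^{-k}\chi_k\le3(1+V)$.
- A nonincreasing run within a phase is a chain, so $2^{-k}\chi_k\le(1+V+U)/W$.
- Under full feedback a whole phase is a chain, so $2^{-k}\chi_k\le(1+V)/W$.

Finally, $4^{-L}Z_L\le T/W^2$ when $2^L>W$, while (4) is at most $3H^2$ when $2^L\le W$. Substituting into (3) proves both upper bounds.

*Lower bounds.* Lemma 7 gives the term $\sqrt T$. Let $K=128S$, and let $w$ be the power of two in $(\frac1{4K},\frac1{2K}]$. A *sweep* holds each inventory $4.5+2jw$, for $j=0,\dots,K-1$ in this order, for $n_0$ rounds. Repeat as many complete sweeps as fit, then keep the inventory constant.

If $Kn_0>T$, the bounds claimed below are $O(1)$ and follow from Lemma 7. Otherwise the sweeps fill at least half the horizon, and we use them as windows.

For censored sales, take $n_0=\lceil\max\{T/(SV),T/U\}\rceil$. The variation is at most $2T/(Kn_0)\le V$, and there are at most $T/n_0\le U$ rises. With $n=\max\{n_0,1/w\}$, every round of a sweep is strictly $(w,n)$-cold. Discarding $64S$ cells leaves half of them. Hence
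$$\Phi^-_{64S}\ge\frac T4\cdot\frac wn\ge\frac1C\min\Big\{\frac T{Sn_0},\frac T{S^2}\Big\}\ge\frac1{2C}\min\Big\{V,\frac US,\frac T{S^2}\Big\}.$$

For full feedback, take $n_0=\lceil T/(SV)\rceil$ and reverse the sequence. It has at most $T/(Kn_0)\le V\le U$ rises. With $n=4Kn_0\ge1/w$, every round of a sweep is strictly cold. Hence
$$\Phi^-_{64S}\ge\frac{T}{CS^2n_0}\ge\frac1{2C}\min\Big\{\frac VS,\frac T{S^2}\Big\}.$$
Lemma 5 completes the proof. ∎

**Corollary 1 (Time Reversal).** *Let $S=\lceil T^{1/6}\rceil$. There is an inventory sequence on which every $S$-bit policy has worst-case regret $\Omega(T^{2/3})$, even if it knows $a$, $b$ and the sequence. With $S$ bits and none of this knowledge, CacheCB has regret $\tilde O(\sqrt T)$ on the reversed sequence. Under full feedback it also has regret $\tilde O(\sqrt T)$ on the original sequence.*

*Proof.* Take the rising sweeps with $V=T^{2/3}$ and $U=T$. Their reversal lies in $\mathcal G(V,V)$, and $V/S\le\sqrt T$. ∎

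## 6 Discussions

**Where Memory Is Used.** The proof of Lemma 5 restricts the state only at the start of each window. The lower bounds therefore apply to a seller who keeps every record during a season and passes an $S$-bit summary to the next.

**Scope of Theorem 2.** Some restriction on the inventory range is needed, because the noise law does not affect the optimal price once $\gamma_t\ge a/2+c$. The logarithmic slack in memory can matter on sequences where $\Phi_W$ drops sharply in $W$. We have not optimized the logarithms.

**Unknown Sequences.** The planned schedule looks ahead. The sliding schedule does not, and is optimal up to logarithms on each class $\mathcal G(V,U)$. We leave open how closely a single online policy can follow $\Phi_W$ on all sequences.

## 7 Conclusions

We determined the tradeoff between memory and regret for linear demand censored by adversarial inventories. The $T^{1/4}$ space of C20CB is necessary, up to logarithms, once the variation exceeds $\sqrt T$ polynomially. With less memory, censoring can change the regret exponent, and the cost comes from the rises in inventory.

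# Appendix

## A Proof Details

### A.1 Proof of Lemma 1

Since $X>\gamma$, we have $\psi_\gamma=\gamma$ on $[0,\gamma]$. Almost everywhere, $\psi_\gamma'(u)=-2F(u)-(u-\gamma)F'(u)$. This gives monotonicity and the Lipschitz bound.

Demand at $p_{\max}$ is never censored, so $\psi_\gamma(\gamma+bp_{\max})=a-2bp_{\max}\le0$. Hence there is a zero $u^*$ with $\gamma<u^*\le\gamma+bp_{\max}<A$. It gives the optimal price because $r_\gamma$ is concave.

At this zero, (1) yields $\gamma\le2AF(u^*)$, so $F(u^*)\ge\kappa$. For $\gamma\le u<u'$, (1) also yields
$$\psi_\gamma(u)-\psi_\gamma(u')\ge(u'-u)F(u').$$
Taking either point to be $u^*$ proves $|\psi_\gamma(u)|\ge\kappa|u-u^*|$ for $u\ge\gamma$. For $u<\gamma$, use $\psi_\gamma(u)=\gamma\ge\kappa A$.

If $\gamma'>\gamma$, then
$$\psi_{\gamma'}(u^*(\gamma))=(\gamma'-\gamma)\big(1+F(u^*(\gamma))\big)\in(0,\,2(\gamma'-\gamma)].$$
Therefore $0\le u^*(\gamma')-u^*(\gamma)\le2(\gamma'-\gamma)/\kappa$. ∎

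### A.2 Proof of Lemma 2

In STAGE 1, the event $\gamma_0\le D_t<\gamma_{\min}$ occurs exactly when
$$(X_t-\gamma_{\min})/b<p_t\le(X_t-\gamma_0)/b.$$
By Assumption 3 this interval lies in $[0,p_{\max}]$. The event thus has probability $(\gamma_{\min}-\gamma_0)/(bp_{\max})$. Hoeffding's inequality gives the bound on $\hat b$ with probability $1-1/T$. Condition on such an outcome of STAGE 1.

Given the past, $\hat X_t$ is $X_t$ shifted by at most $C\Lambda T^{-1/4}$. Since $F$ is Lipschitz, the conditional means of the increments of $h_I$ and $\Sigma_I$ in an update are within $C\Lambda T^{-1/4}$ of $\Pr(X\in I)$ and $\mathbb E[X\mathbf 1\{X\in I\}]$. The increments are bounded by $C$ and have conditional variance at most $C|I|$.

We use Freedman's inequality [20]: a martingale started at zero, with increments bounded by $\beta$ and total conditional variance at most $\sigma^2$, exceeds $\sigma\sqrt{2x}+2\beta x$ in absolute value with probability at most $2e^{-x}$.

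Whether a bin is updated is decided before $X_t$ is drawn. Apply the inequality with $x=C\Lambda$ to the first $n$ updates of $I$ from round $s$ onward, and take a union bound over $(I,s,n)$. By (1), for $C_0$ large, with probability $1-1/T$,
$$|\hat\psi_g(\mathcal P)-\psi_g(z)|\le\Delta(\mathcal P)\quad\text{for all }t,g,\mathcal P.$$
Lemma 1 now gives
$$\kappa|z-u^*(g)|\le|\hat\psi_g(\mathcal P)|+\Delta(\mathcal P)\le L_\psi|z-u^*(g)|+2\Delta(\mathcal P),$$
which proves (2). ∎

### A.3 Proof of Lemma 3

The case $L=0$ is trivial. Write $s_k=s_k(t)$ and $g_k=g_{Q_k(t)}$. Let $z_k$ be $u^*(g_k)$ rounded down to a multiple of $w_k$. The $g_k$ are nondecreasing and satisfy $0\le\gamma_t-g_k\le w_k$. By Lemma 1,
$$0=z_0\le z_1\le\cdots\le z_L,\qquad 0\le u^*(\gamma_t)-z_k\le(1+2/\kappa)w_k.\tag{5}$$
So $[z_{k-1},z_k)$ consists of at most $C$ bins of level $k$. Call this set of bins $\mathcal P_k$.

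Suppose the bins of $\mathcal P_i$ are stored with $n_I\ge m_i$ for every $i\le k$. We have $w_i/m_i=A4^{-L}$, $m_i\ge2^L$ and $T^{-1/4}\le2^{1-L}$. These bins therefore form a tiling of $[0,z_k)$ with
$$\Delta\le\eta:=C_2\Lambda^22^{-L}$$
for a constant $C_2$, which we take large enough that $\eta>w_L$.

Let $k^*<L$ be the last level with $w_{k^*}\ge\eta$, or $0$ if there is none. Then $w_{k^*}<2\eta$. We prove the following by induction on $k\le k^*$:

> At the start of every round in $[s_{k+1},t]$, the bins of $\mathcal P_i$ are stored with $n_I\ge m_i$, for all $1\le i\le k$.

The case $k=0$ is vacuous. Assume the claim for $k-1$, and let $s\in[s_k,t]$. There is a tiling of $[0,z_{k-1})$ with $\Delta\le\eta\le w_k$. By (2), (5) and the choice of $C_1$,
$$z_k\le v_s(g_k)\le z_{k-1}+C_1w_k.$$
Since $Q_k(t)$ is active, Step 3 stores $\mathcal P_k$ in round $s$.

If round $s$ covers $Q_k(t)$, then Step 4 updates $\mathcal P_k$. This is immediate under full feedback. For censored sales it follows from $v_s(\gamma_s)\ge u^*(\gamma_s)\ge u^*(g_k)\ge z_k$. There are $m_k$ covering rounds in $[s_k,s_{k+1})$, which completes the induction.

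Applying (2) in round $t$ with $z=z_{k^*}$ gives $|v_t(\gamma_t)-u^*(\gamma_t)|\le C\eta$. Together with the bound on $\hat b$, this puts $p_t$ within $C\eta$ of the optimal price. The revenue derivative is Lipschitz and vanishes there, so the loss is at most $C\eta^2$. ∎

### A.4 Proof of Lemma 4

Let $t\in B$ have inventory in $Q$. Put $\sigma_{k-1}=\min B-1$. For $\ell=k,\dots,L$, let $\sigma_\ell$ be the $m_\ell$-th round after $\sigma_{\ell-1}$ that covers $Q_\ell(t)$, or $+\infty$ if there is none. Both $\sigma_{\ell-1}$ and $\sigma_\ell$ depend on $t$ only through $Q_\ell(t)$.

If $s_{\ell+1}(t)>\sigma_\ell$, then $s_\ell(t)>\sigma_{\ell-1}$. So $t>\sigma_L$ implies that $t$ is not late. A late round therefore lies in $(\sigma_{\ell-1},\sigma_\ell]$ for some $\ell$.

A round covers its own cell, so each level-$\ell$ cell accounts for at most $m_\ell$ such rounds. The number $x$ of late rounds with inventory in $Q$ thus satisfies
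$$x\le\sum_{\ell=k}^L2^{\ell-k}m_\ell\le Hm_k.$$

A round that covers $Q$ and has inventory outside $Q$ covers every subcell of $Q$. Hence at most $\sum_{\ell=k}^Lm_\ell<2m_k$ such rounds of $B$ precede a late round.

Consider the first $\min\{x,m_k\}$ rounds of $B$ with inventory in $Q$. None comes after the last late round. Each is therefore preceded in $B$ by fewer than $3m_k$ covering rounds, and so is cold. Finally, $\min\{x,m_k\}\ge x/H$. ∎

### A.5 Proof of Lemma 5

Fix $w\le1/8$, $n\ge1/w$ and a family $\mathcal B$ of disjoint windows. Put $K=4S$.

Split the width-$w$ cells with left endpoint in $[4.5,5.5]$ into 16 classes by their index modulo 16. Discarding the $K$ largest groups in each class discards at most $64S$ groups. So some class $\mathcal Q$ satisfies
$$\sum_{B}\mathrm{miss}^{-}_{K}(B;w,n\mid\mathcal Q)\ge\frac1{16}\sum_B\mathrm{miss}^-_{64S}(B;w,n),\tag{6}$$
where the left side counts only cells of $\mathcal Q$.

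**Step 1: The instances.** Take $a=12$ and $b=1$. In this proof $F$ and $G$ refer to the noise $N$, so that
$$r'_\gamma(p)=\gamma-G(x)-pF(x),\qquad x=\gamma-12+p.$$
Observing the sale is equivalent to observing $\min\{N,x\}$.

For uniform noise on $[-1,1]$, we have $F(x)=(x+1)/2$ and $G(x)=(x+1)^2/4$. The derivative then vanishes when
$$\gamma=\Gamma(x):=\frac{3x+19}2-\frac{16}{x+3}.$$
On $[0,1/2]$ we have $2\le\Gamma'\le4$, with $\Gamma(0)=25/6$ and $\Gamma(1/2)=159/28$. Let $\xi=\Gamma^{-1}$. The optimal price under uniform noise is $q_t=\xi(\gamma_t)+12-\gamma_t\in[6,8]$.

For $Q\in\mathcal Q$, let $y_Q=\xi(\inf Q)-w/8$. Let $\phi_Q$ take the values $+1,-1,-1,+1$ on the four quarters of $[y_Q,y_Q+4w)$, and zero elsewhere. These supports are disjoint and lie in $[0,1]$. Each $\phi_Q$ has zero integral and zero first moment.

Draw independent uniform signs $\theta_Q$, and give the noise the density
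$$f_\theta=\frac12+\alpha\sum_{Q\in\mathcal Q}\theta_Q\phi_Q\quad\text{on }[-1,1],\qquad\alpha=\frac1{300\sqrt{nw}}\le\frac1{300}.$$
Every such instance satisfies Assumptions 1–3. Expectations below include the draw of $\theta$.

The perturbation changes $F$ by at most $\alpha w$ and $G$ by at most $\alpha w^2$, and changes neither outside the supports. Also, $-r_\gamma''(p)=2F(x)+pf_\theta(x)$ almost everywhere, and $F(0)=1/2$. Thus
$$|r'_{\gamma_t}(q_t)|\le9\alpha w,\qquad 0\le-r_{\gamma_t}''\le12,\qquad -r_{\gamma_t}''(p)\ge1\ \text{ for }p\ge q_t.\tag{7}$$

**Step 2: Two sources of loss.** Suppose $\gamma_t\in Q\in\mathcal Q$. Then $y=\xi(\gamma_t)-y_Q\in[w/8,5w/8]$, and
$$r'_{\gamma_t}(q_t)=-\theta_Q\,\alpha\,(y^2/2+q_ty).$$
Its absolute value is at least $3\alpha w/4$.

Call the round a *mistake* if $\theta_Q(p_t-q_t)\ge0$. By concavity, a mistake has $r_{\gamma_t}(p_t)\le r_{\gamma_t}(q_t)$. By (7), its loss is therefore at least
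$$\frac{r'_{\gamma_t}(q_t)^2}{24}\ge\frac{\alpha^2w^2}{50}=\frac{w}{50\cdot300^2\,n}.\tag{8}$$

Say that round $t$ *exposes* $Q$ if $y_Q<x_t:=\xi(\gamma_t)+p_t-q_t$. Under full feedback, every round exposes every cell. An exposure is *paid* if the round does not nearly cover $Q$. In that case $y_Q\ge\xi(\gamma_t)+w/8$.

The points $y_Q$ are at least $4w$ apart. A round with $j\ge1$ paid exposures therefore has $\delta:=p_t-q_t\ge jw/8$. By (7), its loss is at least
$$\frac{\delta^2}2-9\alpha w\delta\ge\frac{\delta^2}4\ge\frac{jw^2}{256}\ge\frac{jw}{256\,n}.\tag{9}$$

**Step 3: One window and $K$ cells.** Fix $B\in\mathcal B$ and cells $Q_1<\dots<Q_K$ of $\mathcal Q$, each with at least $k\ge1$ strictly cold rounds in $B$. Necessarily $k\le n$. Let $E$ be the expected number of mistakes among these rounds. Let $P$ be the expected number of paid exposures of these cells during $B$. We claim that
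$$10E+P\ge Kk.\tag{10}$$
We may assume $P\le Kn$.

Write $\theta_j=\theta_{Q_j}$. Let $t_j$ be the $n$-th round of $B$ that nearly covers $Q_j$, or $\max B$ if there is none. Put $t_0=\min B-1$. These times are deterministic and nondecreasing, and every strictly cold round of $Q_j$ occurs by time $t_j$.

Let $\mathcal E_0$ consist of the random tape, the signs of all other cells, and the state at the start of $B$. Let $\mathcal E_j$ add the observations in rounds $t_0+1,\dots,t_j$. Write $\mathsf H$ and $\mathsf I$ for entropy and mutual information, in nats. The state has $S$ bits, so
$$\mathsf H(\theta_1,\dots,\theta_K\mid\mathcal E_0)\ge(K-S)\log2.$$

Put $\mathsf I_j=\mathsf I(\theta_{\ge j};\mathcal E_j\mid\theta_{<j},\mathcal E_{j-1})$. The chain rule gives
$$\mathsf H(\theta_{\ge j}\mid\theta_{<j},\mathcal E_{j-1})=\mathsf I_j+\mathsf H(\theta_j\mid\theta_{<j},\mathcal E_j)+\mathsf H(\theta_{>j}\mid\theta_{\le j},\mathcal E_j).$$
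Summing over $j$ and dropping some conditioning,
$$\tfrac34K\log2\le\sum_j\mathsf I_j+\sum_j\mathsf H(\theta_j\mid\mathcal E_j).\tag{11}$$

To bound $\mathsf I_j$, take $t\in(t_{j-1},t_j]$. Condition on $\theta_{<j}$, $\mathcal E_0$ and the earlier observations in $B$. This fixes $p_t$. It also fixes the density $\bar f$ obtained from $f_\theta$ by deleting the perturbations of $Q_j,\dots,Q_K$. The information gained in round $t$ is at most the expected KL divergence of the law of its observation under $f_\theta$ from the law under $\bar f$.

If $x_t$ lies in the interior of a support, move it to the right end of that support. By data processing, this can only increase the divergence. The two laws of $\min\{N_t,x_t\}$ then have the same atom at $x_t$. Their densities differ only on the exposed supports among $Q_j,\dots,Q_K$, where $\bar f=1/2$. Under full feedback, take $x_t=\infty$.

Bounding KL by $\chi^2$, each of these supports contributes at most $8\alpha^2w\le10^{-4}/n$. Cell $Q_i$ contributes only in rounds up to $t_i$, and at most $n$ of its exposures in those rounds are unpaid. Therefore
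$$\sum_j\mathsf I_j\le\frac{10^{-4}}n(Kn+P)\le\tfrac14K\log2.$$
By (11), $\sum_j\mathsf H(\theta_j\mid\mathcal E_j)\ge\frac12K\log2$.

In a strictly cold round of $Q_j$, guess $\theta_j=+1$ if $p_t<q_t$, and $\theta_j=-1$ otherwise. The guess is a function of $\mathcal E_j$, and a wrong guess implies a mistake. Let $e_j$ be the smallest error probability among these rounds, and let $\bar e$ be the average of the $e_j$.

With $\mathsf h$ the binary entropy, Fano's inequality and concavity give
$$\mathsf h(\bar e)\ge\frac1K\sum_j\mathsf h(e_j)\ge\tfrac12\log2.$$
Hence $\bar e\ge1/10$ and $E\ge Kk/10$. This proves (10).

**Step 4: Summation.** In each window, order the cells of $\mathcal Q$ by their numbers $k_1\ge k_2\ge\cdots$ of strictly cold rounds, padded with zeros. For each $i$ with $k_{iK}>0$, apply (10) to the cells of ranks $(i-1)K+1,\dots,iK$. These sets of cells are disjoint, and
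$$\sum_iKk_{iK}\ge\sum_{j>K}k_j=\mathrm{miss}^-_K(B;w,n\mid\mathcal Q).$$
Sum over the disjoint windows. No mistake or paid exposure is counted twice. By (6), (8) and (9), the regret averaged over $\theta$ is at least
$$\frac{w}{Cn}\sum_B\mathrm{miss}^-_{64S}(B;w,n).$$
Some $\theta$ attains this average. Taking the supremum over $(w,n,\mathcal B)$ finishes the proof. ∎

### A.6 Proof of Lemma 6

Let $\rho$ be the least power of two with $\rho\ge\max\{8A,\log_2T\}$. Fix $(w,n,\mathcal B)$. Put $w'=w/\rho\le1/8$, and $n^{(i)}=2^{i+1}\rho n\ge1/w'$ for $0\le i<\rho$.

Take a window $B$ and a cell $Q=[g,g+w)$ with $k$ cold rounds, where $1\le k\le n$. We claim that, for some $i$, the cell $Q$ and its left neighbour together contain at least $2^{i-1}k$ strictly $(w',n^{(i)})$-cold rounds. Under full feedback, $i=0$ works.

For censored sales, let $t$ be the last cold round of $Q$. Let $\nu_i$ count the rounds of $B$ up to and including $t$ with inventory at least $g-iw'$. Then $\nu_0\le n$. Take the least $i\ge0$ with $\nu_{i+1}\le2^{i+1}n$. Since $2^\rho\ge T$, we have $i<\rho$.

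Every round of $B$ up to $t$ with inventory in $[g-iw',g+w)$ is strictly $(w',n^{(i)})$-cold. If $i=0$, there are at least $k$ such rounds. If $i\ge1$, minimality gives at least $\nu_i-\nu_0>(2^i-1)n\ge2^{i-1}k$. This proves the claim.

For each $i$, mark the $W$ cells of width $w'$ that are discarded in $\mathrm{miss}^-_W(B;w',n^{(i)})$. Discard $Q$ if it or its left neighbour contains a marked cell. This removes at most $2\rho W$ cells.

Each round is used in the claim for at most two cells $Q$, and $2^{1-i}w/n=4\rho^2w'/n^{(i)}$. Hence
$$\frac wn\,\mathrm{miss}_{2\rho W}(B;w,n)\le8\rho^2\sum_{i<\rho}\frac{w'}{n^{(i)}}\,\mathrm{miss}^-_W(B;w',n^{(i)}).$$
Sum over $B$ and take the supremum. ∎

### A.7 Proof of Lemma 7

We adapt the uninformative-price argument of [4] to bounded noise. It suffices to treat full feedback.

Let $\epsilon=T^{-1/4}/30$, and let the noise have density $f(x)=\cos^2(\pi x/2)$ on $[-1,1]$. Compare $(a,b)=(12,1)$ with $(12+6\epsilon,1+\epsilon)$. Both are admissible. In both, demand at $a/(2b)$ is uncensored, so price $p$ loses at least $(p-a/(2b))^2$. The optimal prices are $6$ and $6-3\epsilon/(1+\epsilon)\le6-2\epsilon$.

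At price $p$, the two demand laws differ by a shift of $\epsilon(6-p)$. Since $\|(\sqrt f)'\|_2^2=\pi^2/4$, their Hellinger affinity is at least $1-2\epsilon^2(p-6)^2$.

Let $\mathcal A$ be the event $\sum_t(p_t-6)^2\le T\epsilon^2$. Modify the policy to post $6$ from the first round in which it would exceed this budget. In each instance, the probability of never switching equals the original probability of $\mathcal A$.

Along every modified history, the product of the one-round affinities is at least $1-2T\epsilon^4$. By backward induction, the affinity of the two laws of the whole history is at least this large. Their total variation distance is then at most $\sqrt{4T\epsilon^4}<1/2$. So
$$\Pr\nolimits_1(\mathcal A^c)+\Pr\nolimits_2(\mathcal A)\ge\tfrac12.$$

On $\mathcal A^c$, the first instance has regret at least $T\epsilon^2$. On $\mathcal A$, the triangle inequality in $\mathbb R^T$ shows that the second has regret at least $(2\epsilon\sqrt T-\epsilon\sqrt T)^2=T\epsilon^2$. One of the two expected regrets is therefore at least $T\epsilon^2/4=\sqrt T/3600$. ∎
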